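\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{exam}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\tS}{\widetilde{\Sigma}}
\newcommand{\tsig}{\widetilde{\sigma}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{The resolution limit for counting bulk components\\ of spiked sample covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

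\begin{abstract}
In this paper, we determine how narrow the gaps between the bulk components of a spiked sample covariance matrix can be if the number of components is to be estimated consistently. The dimension is comparable to the sample size $n$, and the population eigenvalues are bounded above and below. The non-spiked population has at most $l\geq2$ distinct eigenvalues and satisfies a stability condition that allows cusps, and there are at most $r\leq n^{1-\tau}$ spikes. We show that the critical gap width is
\[
\Big(\frac{1+r}{n}\Big)^{3/2}\Big(1+\frac{\min\{l,\log n\}}{\log(2+r)}\Big)^{2}.
\]
For widths of smaller order, no estimator is uniformly consistent on Gaussian data. For widths of larger order, a minimum distance estimator is uniformly consistent for independent entries with bounded moments of all orders. With boundedly many spikes and unrestricted $l$, the critical width is $n^{-3/2}(\log n)^2$, far below the mean eigenvalue spacing.
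\end{abstract}

\section{Introduction}

The eigenvalues of a large sample covariance matrix often fall into several clusters. Suppose that we observe the $p\times n$ matrix
\begin{equation}\label{eq_model}
Y=\tS^{1/2}X,
\end{equation}
where $X$ has independent centered entries of variance $1/n$, and $\tS$ is a low rank perturbation of a positive definite matrix $\Sigma$. The case $\Sigma=I$ is the spiked model of Johnstone \cite{IJ}. Ding \cite{Ding} studied general $\Sigma$, for which the deformed Marchenko--Pastur (MP) law can be supported on $q>1$ intervals, called \emph{bulk components}. He found the limits and convergence rates of the outliers attached to each component. In \cite[Section 4.1]{Ding} he also proposed to estimate $q$ by thresholding the differences of consecutive sample eigenvalues at a level of order about $n^{-2/3}$, extending the statistic of \cite{PY}. This is the first step of his procedure for counting and locating the spikes.

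These results assume that the gaps between the components are bounded below by a constant \cite[Assumption 2.3]{Ding}. We ask how far this assumption can be relaxed for the estimation of $q$. When a gap closes, the density develops a cusp, near which the eigenvalue spacing is of order $n^{-3/4}$; see \cite{HHN} for complex Gaussian data. One might therefore expect $n^{-3/4}$ to be the limit. We show that, over the class of models in Definition \ref{defn_class}, the limit is
\begin{equation}\label{eq_rate}
\Delta_*:=\Big(\frac{1+r}{n}\Big)^{3/2}J^2,\qquad J:=1+\frac{K}{\log(2+r)},\qquad K:=\min\{l,\log n\},
\end{equation}
where $r$ bounds the number of spikes and $l$ bounds the number of distinct eigenvalues of $\Sigma$.

We mention some related work. The support of the deformed MP law was described in \cite{SC}. Local laws on regular parts of the spectrum are proved in \cite{KY}, and for more general data in \cite{FMPW}. Separation of the components is also the hypothesis behind the eigenvalue estimators of \cite{Mestre}. Population spectra with a fixed number of atoms are estimated in \cite{BCY,RMSE}, and the number of atoms in \cite{CDY}. General spectra are estimated in \cite{NK,KV}. Recently, \cite{DHX} constructed confidence intervals for a regular right-most edge, on a scale slightly larger than $n^{-2/3}$. On the side of lower bounds, \cite{OMH,BM} analyze likelihood ratios against a white null hypothesis. In our problem both hypotheses are mixtures over the orthogonal group. Such comparisons have been made for quantum spectrum estimation by moment matching \cite{FOW}. We are not aware of an earlier minimax result for the estimation of $q$.

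Our contributions are the following.

(i). For Gaussian data, we construct two models, one with $q=1$ and one with $q=2$, that no procedure can tell apart, although the second has a gap of any prescribed width $o(\Delta_*)$ (Theorem \ref{thm_lower}). The main tool is an exact identity for Wishart matrices (Lemma \ref{lem_symbol}), which replaces the analysis of the likelihood ratio by a problem of interpolation.

(ii). For independent entries with bounded moments, we give an estimator that is consistent on our class when the gaps are of larger order than $\Delta_*$ (Theorem \ref{thm_upper}). Hence the lower bound has the correct dependence on all of $n$, $l$ and $r$. The spikes may lie above, at or below the phase transition of \cite{BBP}.

Two questions are left open. Our estimator uses the parameters of the class and is defined by a non-convex minimization, and we do not claim that it can be computed efficiently. We also do not determine the limiting risk when the gap is a fixed multiple of $\Delta_*$.

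Section \ref{sec_model} defines the model, and Section \ref{sec_results} contains the main results and some examples. The estimator is described in Section \ref{sec_est}. Section \ref{sec_pre} collects the tools, and Sections \ref{sec_lower} and \ref{sec_upper} prove the lower and the upper bound.

\section{The deformed MP law and the class of models}\label{sec_model}

\subsection{Bulk components and gaps}

For a positive definite matrix $\Sigma$ with eigenvalues $\sigma_1\geq\cdots\geq\sigma_p$ and for $w\in\C$, set
\[
\psi(w):=w+\frac1n\sum_{j=1}^p\frac{\sigma_jw}{w-\sigma_j},\qquad
\alpha(w):=\frac1n\sum_{j=1}^p\frac{\sigma_j^2}{|w-\sigma_j|^2}.
\]
In the notation of \cite{Ding}, $\psi(w)=f(-1/w)$. We have
\begin{equation}\label{eq_im}
\im\psi(w)=(1-\alpha(w))\im w,\qquad\text{and}\qquad\psi'=1-\alpha\ \text{ on the real line}.
\end{equation}
On the real line, $\alpha$ is strictly convex between consecutive eigenvalues and strictly monotone on each side of $[\sigma_p,\sigma_1]$. The following facts are from \cite{SC}; see also \cite[Lemmas 2.2 and 2.4--2.6]{KY}.

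\begin{lem}\label{lem_mp}
For each $z$ in the upper half-plane $\C^+$, there is a unique $w(z)\in\C^+$ with $\psi(w(z))=z$. The function $m(z)=-1/w(z)$ is the Stieltjes transform of a probability measure $\rho$, the deformed MP law. The gaps between consecutive connected components of $\operatorname{supp}\rho\cap(0,\infty)$ correspond bijectively to the intervals $(\sigma_{j+1},\sigma_j)$ on which $\min\alpha<1$. The width of such a gap is $\int_{\sigma_{j+1}}^{\sigma_j}(1-\alpha)_+$.
\end{lem}

We write $q(\Sigma)$ for the number of these components. As in \cite{Ding}, the measure $\rho$ depends on $n$. A tilde indicates that a quantity is built from $\tS$ instead of $\Sigma$.

\subsection{The model and assumptions}

Fix constants $\tau_0,\tau\in(0,1)$.

\begin{assu}\label{assu_x}
We have $\tau_0\leq p/n\leq\tau_0^{-1}$. The entries of $X$ are real and independent, with $\E x_{ia}=0$, $\E x_{ia}^2=1/n$ and $\E|\sqrt n x_{ia}|^k\leq C_k$ for every $k$. The integers $l$ and $r$, which may depend on $n$, satisfy $2\leq l\leq p$ and $0\leq r\leq n^{1-\tau}$.
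\end{assu}

\begin{defn}\label{defn_class}
Let $\mathcal P(l,r,\Delta)$ be the set of pairs $(\Sigma,\tS)$ of real symmetric matrices with spectra in $[\tau,\tau^{-1}]$ such that

(i). $\alpha(w)\geq1$ for every $w\in\C$ at distance less than $\tau$ from the spectrum of $\Sigma$;

(ii). $\Sigma$ has at most $l$ distinct eigenvalues;

(iii). $\tS-\Sigma$ has rank at most $r$;

(iv). every gap between bulk components of $\rho$ has width at least $\Delta$.
\end{defn}

By \eqref{eq_im}, condition (i) says that $|w(z)-\sigma_j|\geq\tau$ for all $z\in\C^+$ and all $j$. This is the usual lower bound on $|m(z)+\sigma_j^{-1}|$, which appears in \cite[Lemma 5.1]{Ding} as a consequence of regularity. Unlike regularity, it allows cusps and arbitrarily small gaps. It holds if every $\sigma_j$ has at least $4\tau^2n/\sigma_p^2$ eigenvalues within distance $\tau$. For small $\tau$ it therefore covers both families of populations in \cite[Conditions 3.5 and 3.6]{Ding}. Condition (iii) covers bounded spikes attached to any component, whether or not they share eigenvectors with $\Sigma$.

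We study the minimax risk
\[
\mathcal R(\Delta):=\inf_{\wh q}\ \sup_{(\Sigma,\tS)\in\mathcal P(l,r,\Delta)}\PP\big(\wh q(Y)\neq q(\Sigma)\big),
\]
where $\wh q$ may use the whole matrix \eqref{eq_model}. Throughout, $c$ and $C$ are positive constants depending only on $\tau_0$, $\tau$ and the moment bounds, and $n$ is larger than a constant of the same kind. We write $a\asymp b$ if $a/b$ lies between two such constants.

\section{Main results and examples}\label{sec_results}

\subsection{Main results}

Recall $\Delta_*$ from \eqref{eq_rate}. We begin with the lower bound.

\begin{thm}\label{thm_lower}
Suppose that Assumption \ref{assu_x} holds, that $X$ is Gaussian, and that $\tau$ is sufficiently small in terms of $\tau_0$. Then for all $h>0$,
\[
\mathcal R(h\Delta_*)\geq\tfrac12-Ch^{2/3}.
\]
\end{thm}

The next theorem shows that the scale $\Delta_*$ is attained.

\begin{thm}\label{thm_upper}
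Suppose that Assumption \ref{assu_x} holds. For all $h\geq1$, the estimator $\wh q$ of Section \ref{sec_est}, which uses only the sample eigenvalues, satisfies
\[
\sup_{(\Sigma,\tS)\in\mathcal P(l,r,h\Delta_*)}\PP\big(\wh q\neq q(\Sigma)\big)\leq C\max\{h^{-4/3},(\log n)^{-2}\}.
\]
\end{thm}

Thus, in the setting of Theorem \ref{thm_lower}, we have $\mathcal R(\Delta)\to0$ if $\Delta/\Delta_*\to\infty$, and $\liminf\mathcal R(\Delta)\geq1/2$ if $\Delta/\Delta_*\to0$.

Here is an informal explanation of the exponents when $r=0$. A gap opens when a local minimum of $\alpha$ drops to $1-\delta$, and its width is then of order $\delta^{3/2}$. The data determine $\psi$ with accuracy about $1/n$ on the set $\{\alpha<1\}$. Near a cusp, the complement of this set consists of two wedges of angle $2\pi/3$. Analytic continuation into such a wedge limits the resolution to the scale $K^{-2/3}$, on which $\psi$ is known up to $K^{2/3}/n$. Hence $\delta$, which is a value of $\psi'$, is known up to $K^{4/3}/n=\Delta_*^{2/3}$.

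For a fixed number of well separated atoms with multiplicities proportional to $n$, and no spikes, the exponent $3/2$ can be anticipated from the $1/n$ accuracy of the estimators in \cite{BCY,RMSE}. Those results do not apply to the class $\mathcal P$ and give no lower bound.

\subsection{Examples}

\begin{exam}[Boundedly many spikes]
Let $r$ be fixed, as in \cite{Ding}. Then $\Delta_*\asymp n^{-3/2}\min\{l,\log n\}^2$. The critical width grows quadratically with the number of variance clusters until this number reaches $\log n$. For unrestricted spectra ($l=p$) it is $n^{-3/2}(\log n)^2$.
\end{exam}

\begin{exam}[Many spikes]
Let $r=\lfloor n^b\rfloor$ with $0<b\leq1-\tau$ fixed. Then $\Delta_*$ is of order $(r/n)^{3/2}$ for every $l$, and the logarithm disappears. It is of smaller order than the cusp spacing $n^{-3/4}$ exactly when $b<1/2$.
\end{exam}

\begin{exam}[Condition (i) cannot be dropped]
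Let $X$ be Gaussian and $\tS=\Sigma=\operatorname{diag}(t+sn^{-1/2},t,1,\dots,1)$, with $t$ fixed and so large that $a:=(p/n)(t-1)^{-2}\leq1/2$. The minimum of $\alpha$ between the two largest eigenvalues is $a+8t^2/s^2+o(1)$. Take $s=(8t^2/(1-a))^{1/2}\pm\epsilon$. The minus sign gives $q=2$, with a gap of order one. The plus sign gives $q=3$, with an additional gap of width at least $c_\epsilon n^{-1/2}$. By Pinsker's inequality, the two laws of $Y$ are at total variation distance $O(\epsilon)$. So without (i), consistency fails for all $\Delta=o(n^{-1/2})$, already for $l=3$ and $r=0$.
\end{exam}

\section{Estimation of the number of bulk components}\label{sec_est}

Let $m_n(z):=n^{-1}\tr(Y^\T Y-z)^{-1}$. We fit a model to $m_n$, an idea that goes back to \cite{NK}. To obtain the sharp rate, we measure the fit in norms that are localized at the places where a gap may open.

Let $c_0$ be a small constant and $C_0$ a large one, both chosen in Section \ref{sec_upper}. Set
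\[
\eta:=c_0J^{-2},\qquad\mathbf S:=\{z:|z|\leq C_0,\ \im z\geq\eta/2\}.
\]
Since $J\leq C\log n$, the scale $\eta$ is only logarithmically small. For $x\in\mathbb R$, define
\[
\|F\|_x:=\sup_{z\in\mathbf S}\ n\eta\,|F(z)|\Big(\frac{\eta}{|z-x|}\Big)^3.
\]
Let $\mathcal X(\Sigma)$ consist of $0$ and of the points $\psi(w)$, where $w$ minimizes $\alpha$ on an interval $(\sigma_{j+1},\sigma_j)$ of length at least $\tau$. This set has at most $1+\tau^{-2}$ elements. The loss of a candidate pair is
\[
\mathcal L(\Sigma,\tS):=\max_{x\in\mathcal X(\Sigma)}\|m_n-\wt m\|_x.
\]
We define $\wh q$ as the smallest $k\in\{1,\dots,p\}$ that minimizes
\[
\inf\{\mathcal L(\Sigma,\tS):(\Sigma,\tS)\in\mathcal P(l,r,\Delta),\ q(\Sigma)=k\}.
\]
These infima are upper semicontinuous functions of the data, so $\wh q$ is measurable.

\section{Preliminaries}\label{sec_pre}

\subsection{A cubic coordinate}

\begin{lem}\label{lem_cubic}
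Let $\Sigma$ have spectrum in $[\tau,\tau^{-1}]$. Let $w_*$ minimize $\alpha$ between two consecutive eigenvalues, and suppose that $w_*$ is at distance at least $\tau$ from the spectrum and that $\delta:=1-\alpha(w_*)\geq0$. If $\delta>0$, the corresponding gap has width $\asymp\delta^{3/2}$. Moreover, there are a constant $\xi_0>0$ and a univalent map $\Phi$ on a neighborhood of $\{|\xi|\leq\xi_0\}$, real on the real line, such that
\begin{equation}\label{eq_cubic}
\psi(\Phi(\xi))=\psi(w_*)+\delta(\Phi(\xi)-w_*)-\xi^3
\end{equation}
and
\[
|\Phi(\xi)-w_*|\leq\tau/8,\quad|\Phi(\xi)-w_*|\asymp|\xi|,\quad|\Phi'(\xi)|\asymp1,\quad\im\Phi(\xi)\asymp\im\xi.
\]
\end{lem}

\begin{proof}
We have $\alpha''=6n^{-1}\sum_j\sigma_j^2(w-\sigma_j)^{-4}\geq c$ on the whole interval, and $\alpha''\leq C$ within $\tau/2$ of $w_*$. Lemma \ref{lem_mp} then gives the width. Since $\psi'(w_*)=\delta$ and $\psi''(w_*)=0$, we can write $\psi(w_*)+\delta\zeta-\psi(w_*+\zeta)=\zeta^3k(\zeta)$. Here $k$ is holomorphic and bounded by $C$ on $|\zeta|\leq\tau/2$, and $k(0)=\alpha''(w_*)/6\asymp1$. Let $\Phi-w_*$ be the local inverse of $\zeta\mapsto\zeta k(\zeta)^{1/3}$.
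\end{proof}

We also record the effect of the spikes. We have $\psi(w)=(1-p/n)w+n^{-1}w^2\tr(w-\Sigma)^{-1}$, and the difference of the resolvents of $\Sigma$ and $\tS$ has rank at most $r$. Hence
\begin{equation}\label{eq_rank}
|\wt\psi(w)-\psi(w)|\leq\frac{2r|w|^2}{n\im w},\qquad w\in\C^+.
\end{equation}

\subsection{A second moment bound without regularity}

We need a bound on $m_n-m$ that holds near cusps and loses no logarithmic factor. We only need it at logarithmically small distances from the real line, where standard methods suffice. The leading terms of \eqref{eq_loop} below are the mean and variance found by Bai and Silverstein \cite{BS} for fixed $z$.

\begin{prop}\label{prop_law}
Suppose that Assumption \ref{assu_x} holds and $Y=\Sigma^{1/2}X$, where $\Sigma$ is any symmetric matrix with spectrum in $[\tau,\tau^{-1}]$. Uniformly in $|z|\leq C_0+1$ with $\im z\geq(\log n)^{-3}$,
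\[
\E|m_n(z)-m(z)|^2\leq C(n\im z)^{-2}.
\]
\end{prop}

\begin{proof}
In this proof only, $\eta=\im z$. We write $A\prec B$ if $\PP(|A|>n^{\epsilon}B)\leq n^{-1/\epsilon}$ for every $\epsilon>0$ and large $n$. All variables below have polynomially bounded moments, so such bounds pass to expectations. We use the standard estimates $\mathbf u^\T\mathbf x_a\prec n^{-1/2}|\mathbf u|$ and $\mathbf x_a^\T A\mathbf x_a-n^{-1}\tr A\prec n^{-1}\|A\|_F$, for $\mathbf u$ and $A$ independent of the column $\mathbf x_a$ of $X$. Powers of $\eta^{-1}$ are $\prec1$. The function $w=w(z)$ satisfies $\im w\geq\eta$ by \eqref{eq_im}, $|w|\leq C$ by $\psi(w)=z$, and $|w'|\leq\eta^{-1}\im w$ by the Schwarz--Pick lemma. Put
\[
Q=YY^\T,\quad G=(Q-z)^{-1},\quad\Pi=-\frac wz(w-\Sigma)^{-1},\quad D=n(m_n-m)=\tr(G-\Pi).
\]

\emph{Step 1: a rough estimate.} Let $G_a$ be the resolvent with the column $\mathbf y_a$ of $Y$ removed, and let $b_a=(1+\mathbf y_a^\T G_a\mathbf y_a)^{-1}$. As $\im(zG_a)\geq0$, we have $|b_a|\leq|z|/\eta$. For deterministic unit vectors $\mathbf u,\mathbf v$,
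\[
\mathbf u^\T(G_a-G)\mathbf v=b_a(\mathbf u^\T G_a\mathbf y_a)(\mathbf y_a^\T G_a\mathbf v)\prec n^{-1}.
\]
Burkholder's inequality gives $\mathbf u^\T(G-\E G)\mathbf v\prec n^{-1/2}$. Let $\wh w=z(1+n^{-1}\E\tr\Sigma G)$. Then $\im\wh w\geq\eta$ and $b_a-z/\wh w\prec n^{-1/2}$. Taking expectations in $I+zG=\sum_ab_a\mathbf y_a\mathbf y_a^\T G_a$ gives
\[
\|I+z(I-\Sigma/\wh w)\E G\|\prec n^{-1/2}.
\]
We solve for $\E G$ and insert the result into the definition of $\wh w$. This gives $\psi(\wh w)-z\prec n^{-1/2}$. In particular $\psi(\wh w)\in\C^+$, so $\wh w=w(\psi(\wh w))$ by uniqueness, and $\wh w-w\prec n^{-1/2}$. Therefore
\begin{equation}\label{eq_rough}
\mathbf u^\T(G-\Pi)\mathbf v\prec n^{-1/2}.
\end{equation}
The argument works on a slightly larger domain, so \eqref{eq_rough} may be differentiated in $z$ by Cauchy's formula.

\emph{Step 2: Gaussian entries.} We may assume that $\Sigma$ is diagonal. Let $B=(I+m\Sigma)^{-1}=-z\Pi$. Using $\tr QG=n(1+zm_n)$, we find
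\[
\sum_a\frac{\partial(Y^\T G)_{ai}}{\partial Y_{ia}}=-nzm_nG_{ii}-(QG^2)_{ii},\qquad
\frac{\partial\bar D}{\partial Y_{ia}}=-2(\bar G^2Y)_{ia}.
\]
We integrate by parts in $\E[\bar D\tr(BYY^\T G)]$ and use $\tr(BQG)+zm\tr(B\Sigma G)=zD$. This gives
\begin{equation}\label{eq_stein}
\E\Big[|D|^2\Big(z+\frac zn\tr B\Sigma G\Big)\Big]
=-\frac1n\E[\bar D\tr B\Sigma QG^2]-\frac2n\E\tr B\Sigma QG\bar G^2.
\end{equation}
Extend $w$ to the lower half-plane by reflection. By \eqref{eq_rough}, up to errors $\prec n^{-1/2}$, the factor in parentheses equals $w\psi'(w)=w/w'$, and for $\zeta$ near $z$ or $\bar z$ the quantity $-n^{-1}\tr B\Sigma QG(\zeta)$ equals
\[
\frac wn\sum_j\frac{\sigma_j^2}{(w-\sigma_j)(w(\zeta)-\sigma_j)}=w\Big(1-\frac{\zeta-z}{w(\zeta)-w}\Big).
\]
Now $G^2=G'(z)$, and $G\bar G^2$ is the derivative of $(G(\zeta)-G(z))/(\zeta-z)$ at $\zeta=\bar z$. Hence \eqref{eq_stein} becomes
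\begin{equation}\label{eq_loop}
(1+o(1))\,\E|D|^2=\frac{w''}{2w'}\E\bar D+\frac1{2\eta^2}-\frac{|w'|^2}{2(\im w)^2}+o(1).
\end{equation}
Since $w$ is univalent on $\C^+$, Bieberbach's inequality gives $|w''/w'|\leq4/\eta$. It follows that $\E|D|^2\leq C\eta^{-2}$.

\emph{Step 3: general entries.} Starting from a Gaussian matrix, we replace the columns one at a time. Step 1 applies to every intermediate matrix. For the column $a$, set
\[
H=\frac{\Sigma^{1/2}G_a\Sigma^{1/2}}{1+n^{-1}\tr\Sigma G_a},\qquad e=\mathbf x_a^\T H\mathbf x_a-n^{-1}\tr H.
\]
Both $e$ and its $z$-derivative $e'$ are $\prec n^{-1/2}$ and have mean zero given the other columns. The identity $\tr G=\tr G_a-\partial_z\log(1+\mathbf y_a^\T G_a\mathbf y_a)$ gives $D=D_a-e'/(1+e)$, where $D_a$ does not involve $\mathbf x_a$. Therefore
\[
\E|D|^2=\E|D_a|^2+2\re\E[\bar D_aee']+\E|e'|^2+O\big(n^{-5/4}(1+\|D_a\|_{L^2})\big).
\]
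Let $\chi_i=O(1)$ be the fourth cumulant of $\sqrt nx_{ia}$. The replacement changes the main terms by
\[
n^{-2}\sum_i\chi_i\,\E\big[2\re(\bar D_aH_{ii}H_{ii}')+|H_{ii}'|^2\big].
\]
By Step 1, $H_{ii}+[\Sigma(w-\Sigma)^{-1}]_{ii}$ and its derivative are $\prec n^{-1/2}$. On all of $\C^+$ we have $\|\Sigma(w-\Sigma)^{-1}\|_F^2=n\alpha(w)\leq n$. By Cauchy's estimate, the derivative of this matrix has Frobenius norm at most $\sqrt n/\eta$. Since $\|D_a\|_{L^2}\leq\|D\|_{L^2}+1$, each replacement multiplies $\E|D|^2+\eta^{-2}$ by at most $1+C/n$. This completes the proof.
\end{proof}

\subsection{Cycles and their symbols}\label{sec_cycles}

In this subsection $X$ is Gaussian, and the population has eigenvalues $\tsig_1,\dots,\tsig_p$, not necessarily ordered. The matrix $nY^\T Y$ has the law of
\[
W=\sum_{j=1}^p\tsig_j\mathbf g_j\mathbf g_j^\T,
\]
where the $\mathbf g_j$ are independent standard Gaussian vectors in $\mathbb R^n$. Let $Z_j=(\mathbf g_j\mathbf g_j^\T-I)/\tsig_j$. For a tuple $\mathbf j=(j_1,\dots,j_k)$ of \emph{distinct} indices, we call $Z_{\mathbf j}:=\tr(Z_{j_1}\cdots Z_{j_k})$ a \emph{cycle}. Its \emph{symbol} is the rational function $\prod_i(\lambda-\tsig_{j_i})^{-1}$ of a variable $\lambda$, and symbols are extended linearly. Related cycle statistics are used for estimation in \cite{KV} and for likelihood ratios in \cite{BM}. Here they are not observable, and we use the following identity.

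\begin{lem}\label{lem_symbol}
Two linear combinations of cycles with the same symbol have the same conditional expectation given $W$.
\end{lem}

\begin{proof}
Let $\Theta$ be positive definite, and tilt the law by $e^{-\tr\Theta W/2}$. The $\mathbf g_j$ remain independent and have covariances $(I+\tsig_j\Theta)^{-1}$. So $Z_j$ has tilted mean $(-\Theta^{-1}-\tsig_j)^{-1}$. If $Z$ is a combination of cycles with symbol $f$, then
\[
\E[Ze^{-\tr\Theta W/2}]=\tr f(-\Theta^{-1})\,\E e^{-\tr\Theta W/2}.
\]
The claim follows from the uniqueness of Laplace transforms.
\end{proof}

We may therefore define a seminorm on symbols by $\|f\|_*:=\|\E[Z\mid W]\|_{L^2}$, where $Z$ is any combination of cycles with symbol $f$. Along a smooth path of spectra $\tsig(u)$, the score of the vectors $\tsig_j^{1/2}\mathbf g_j$ is $\frac12\sum_j\tsig_j'(u)\tr Z_j$. Hence, for every Borel set $A$,
\begin{equation}\label{eq_score}
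\Big|\frac{d}{du}\PP_u(W\in A)\Big|\leq\Big\|\sum_j\frac{\tsig_j'(u)}{\lambda-\tsig_j(u)}\Big\|_*,
\end{equation}
where the seminorm is that of the spectrum $\tsig(u)$. To bound it, we look for a representative with small variance.

\begin{lem}\label{lem_var}
Cycles with different index sets are orthogonal in $L^2$. If $k^2\leq n$, then for any complex coefficients indexed by $k$-tuples of distinct indices,
\[
\E\Big|\sum_{\mathbf j}c_{\mathbf j}Z_{\mathbf j}\Big|^2\leq6kn^k\sum_{\mathbf j}|c_{\mathbf j}|^2\prod_{i=1}^k\tsig_{j_i}^{-2}.
\]
\end{lem}

\begin{proof}
The $Z_j$ are independent and centered, which gives the orthogonality. By scaling, assume that all $\tsig_j=1$, so that $\E(Z_j)_{ab}(Z_j)_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$. Fix an index set of size $k$ and consider the Gram matrix of its $k!$ orderings. Its entries are nonnegative, so its norm is at most its largest row sum.

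Give each of the $k$ matrices two slots, one for the row and one for the column. An ordering defines a perfect matching of the $2k$ slots, namely the pairs contracted in the trace. Let $\pi$ be the matching of a fixed ordering. The corresponding row sum is $\sum n^{\#(\pi,\pi')}$, where $\#(\pi,\pi')$ counts the loops of $\pi\cup\pi'$. The sum runs over all orderings and all subsets of the matrices, and $\pi'$ is the matching of the ordering after the two slots of each matrix in the subset have been exchanged. The ordering and the subset are determined by $\pi'$ and the initial slot, so each $\pi'$ occurs at most $2k$ times. By Wick's formula, the sum of $n^{\#(\pi,\pi')}$ over all perfect matchings $\pi'$ is
\[
\E|\mathbf g_1|^{2k}=n(n+2)\cdots(n+2k-2)\leq3n^k.\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm_lower}}\label{sec_lower}

In this section the constants depend only on $\tau_0$. We prove the following statement.

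\begin{prop}\label{prop_pairs}
Under the assumptions of Theorem \ref{thm_lower}, for each $\epsilon\in(0,1/2]$ there are two diagonal pairs $(\Sigma,\tS)$ with spectra in $[\tau,\tau^{-1}]$ that satisfy (i)--(iii) of Definition \ref{defn_class} and have the following properties. One has $q=1$. The other has $q=2$ and a gap of width at least $c\epsilon^{3/2}\Delta_*$. The two laws of $W$ are at total variation distance at most $C\epsilon$.
\end{prop}

To deduce the theorem, conjugate each pair by a Haar orthogonal matrix. The law of $Y$ is then invariant under multiplication on the left by orthogonal matrices. Given $Y^\T Y$, the matrix $Y$ is therefore uniform on its orbit under both hypotheses. So the laws of $Y$ are also within $C\epsilon$, and the two error probabilities of any estimator sum to at least $1-C\epsilon$. Take $\epsilon$ to be a large multiple of $h^{2/3}$. If this exceeds $1/2$, the theorem is trivial.

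\subsection{A reference cusp, and the case of bounded $J$}

Let $p_2=\lfloor\min\{p,n\}/2\rfloor$, $p_1=p-p_2$ and $a_i=p_i/n$. Consider the spectrum with the eigenvalues $1$ and $t>1$, of multiplicities $p_1$ and $p_2$. A computation gives
\[
\min_{(1,t)}\alpha=\Big[\Big(\frac{a_1}{(t-1)^2}\Big)^{1/3}+\Big(\frac{a_2t^2}{(t-1)^2}\Big)^{1/3}\Big]^3.
\]
This decreases in $t$ from $\infty$ to $a_2\leq1/2$, so it equals $1$ at a unique $t=t_0$. Let $\alpha_0$ be the corresponding function and $w_0$ its minimizer. Then $w_0-1\asymp t_0-w_0\asymp1$, and $\partial_t\alpha(w)\asymp-1$ for $(t,w)$ near $(t_0,w_0)$. Any two-point spectrum close to this one satisfies (i) for small $\tau$.

Let $J_0$ be a large constant, chosen below, and suppose first that $J\leq J_0$. Then $\Delta_*\asymp((1+r)/n)^{3/2}$.

If $r=0$, take $t=t_0\pm\epsilon/n$. One spectrum has no gap, and by Lemma \ref{lem_cubic} the other has a gap of width $\asymp(\epsilon/n)^{3/2}$. The Kullback--Leibler divergence between the two laws of $Y$ is $O(np_2\epsilon^2/n^2)=O(\epsilon^2)$, and Pinsker's inequality applies.

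If $r\geq1$, note that $\alpha_0'(w_0)=0$ means
\[
\Big(\frac{t_0}{t_0-w_0}\Big)^3=\frac{a_1t_0}{a_2}\Big(\frac1{w_0-1}\Big)^3,\qquad\text{where}\quad\frac{a_1t_0}{a_2}\geq1+c.
\]
So raising $r$ eigenvalues from $1$ to $t$ increases $\alpha$ by at least $cr/n$ near $w_0$. Take $t=t_0+c'r/n$ with $c'$ small. Before the eigenvalues are raised, there is a gap of width $\asymp(r/n)^{3/2}$, and afterwards there is none. We use these two matrices as $\Sigma$, and the second one as $\tS$ in both pairs. The laws of $W$ then coincide.

\subsection{A path of spectra}

From now on $J>J_0$. We shall move the spikes and compensate for their effect on the data by moving a small part of the bulk.

Apply Lemma \ref{lem_cubic} to the reference spectrum, with $\delta=0$ and with $\tau$ replaced by a constant depending on $\tau_0$. For $|s-1|<1$, define
\[
\theta(s):=\Phi(-\tfrac12\xi_0s^{2/3}).
\]
For real $s$, this is a decreasing function with values in $(1,w_0)$. By \eqref{eq_im} and \eqref{eq_cubic}, $\alpha_0(\Phi(\xi))-1=\im\xi^3/\im\Phi(\xi)$ for non-real $\xi$. Since $\im s^2/\im s^{2/3}\asymp|s|^{1/3}\re s$, we obtain
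\begin{equation}\label{eq_wedge}
\alpha_0(\theta(s))-1\asymp|s|^{1/3}\re s,\qquad|\theta(s)-w_0|\asymp|s|^{2/3}.
\end{equation}

Let $C_1\geq4$ be a large constant, chosen in Section \ref{sec_opens}, and set
\[
L:=\lfloor K/200\rfloor,\qquad N:=\lfloor\sqrt n\rfloor,\qquad s_*:=\frac{C_1\log(2+r)}{L}.
\]
Recall that $K=(J-1)\log(2+r)$. We choose $J_0$, depending on $C_1$, so large that
\[
L\geq K/400,\qquad L+2\leq l,\qquad 2+r\leq n^{1/50},\qquad s_*\leq1/8.
\]
Then $s_*\asymp1/J$, and in particular $s_*\geq c/\log n$.

Given $s_0\in[s_*/2,3s_*/2]$ and distinct $s_1,\dots,s_L\in[1/2,1]$, write $\theta_i=\theta(s_i)$. Let $\Sigma$ have the eigenvalues $\theta_1,\dots,\theta_L$, each of multiplicity $N$, the eigenvalue $t$ of multiplicity $p_2$, and the eigenvalue $1$ of multiplicity $p_1-LN$. We obtain $\tS$ by raising $r$ of the unit eigenvalues to $\theta_0$. Define the extrapolation weights
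\[
\beta_i:=\frac{s_0}{s_i}\prod_{1\leq j\leq L,\ j\neq i}\frac{s_j-s_0}{s_j-s_i},\qquad1\leq i\leq L.
\]
For $|u|\leq1/2$, let the parameters evolve by
\begin{equation}\label{eq_flow}
s_0(u)=(1+u)s_*,\qquad\dot\theta_i=-\frac{1+r}{N}\beta_i\dot\theta_0,\qquad s_i(0)=\frac12+\frac i{4L}\quad(1\leq i\leq L),
\end{equation}
where a dot denotes $d/du$. Note that $\dot\theta_0\asymp-s_0^{2/3}$. As long as each $s_i$ with $i\geq1$ stays within $1/(16L)$ of its starting point, we have $|s_i-s_j|\geq|i-j|/(8L)$, and so
\begin{equation}\label{eq_beta}
|\beta_i|\leq\frac{(8L)^{L-1}}{(i-1)!\,(L-i)!}\leq(16e)^L\leq n^{1/50}.
\end{equation}
Then $|\dot s_i|\leq n^{-1/3}$ for $i\geq1$. Hence the solution exists and satisfies \eqref{eq_beta} for all $|u|\leq1/2$.

It remains to fix $t$. Let $I$ be the closed interval with center $w_0$ and radius $(w_0-\theta(1/2))/2$. It is at distance at least $c$ from the spectrum of $\Sigma$. On $I$, the function $\alpha-\alpha_0$ and its first two derivatives are $O(LN/n+|t-t_0|)$. We can therefore choose $t=t_0+O(LN/n)$, independent of $u$, such that
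\[
\mu(u):=\min_I\alpha\quad\text{satisfies}\quad\mu(0)=1.
\]
The minimizer is $w_0+O(n^{-1/3})$ for every $u$.

Put $(t_1,t_2)=(1,t)$ and $(b_1,b_2)=n^{-1}(p_1-LN-r,\ p_2t^2)$, and let
\[
\wh\alpha(w):=\frac{b_1}{|w-t_1|^2}+\frac{b_2}{|w-t_2|^2}\leq\alpha(w).
\]
At distance at least $c$ from $t_1$ and $t_2$, the function $\wh\alpha-\alpha_0$ and its gradient are $O(n^{-1/3})$. By \eqref{eq_wedge}, $\wh\alpha\geq1+c$ at $\theta_1,\dots,\theta_L$. Hence $\wh\alpha\geq1$ on a complex neighborhood of fixed size of the spectrum of $\Sigma$, and (i) holds for small $\tau$. Conditions (ii) and (iii) are clear. By convexity, $\wh\alpha>1$ on $(1,t)\setminus I$. So $q=1$ if $\mu>1$, and $q=2$ if $\mu<1$.

\subsection{Opening of the gap}\label{sec_opens}

Consider
\[
R(s):=\frac{s_0}{s(s-s_0)}\prod_{i=1}^L\frac{s_i-s_0}{s_i-s},\qquad\mathcal B:=\{s:|s-1|\leq1-s_0/2\}.
\]
The poles of $R$ in $\mathcal B$ are $s_0,s_1,\dots,s_L$, with residues $1,-\beta_1,\dots,-\beta_L$. On $\partial\mathcal B$ we have $|s_i-s|\geq s_i-s_0/2$ for $0\leq i\leq L$. So each factor of the product has modulus at most $1-s_0/2$, and $|s|\leq3|s-s_0|$. Since $Ls_0\geq\frac12C_1\log(2+r)$, this gives
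\begin{equation}\label{eq_kernel}
|R(s)|\leq3(2+r)^{-C_1/4}s_0|s|^{-2},\qquad s\in\partial\mathcal B.
\end{equation}
We also have $\oint_{\partial\mathcal B}|s|^{-a}|ds|\leq C_as_0^{1-a}$ for $a>1$.

The derivative of $\sigma^2/(w-\sigma)^2$ in $\sigma$ is $2\sigma w/(w-\sigma)^3$. Let $\varphi(s)=2\theta(s)w_0/(w_0-\theta(s))^3$. We differentiate $\mu$ at its nondegenerate minimizer and use \eqref{eq_flow} and \eqref{eq_beta} to obtain
\[
\dot\mu=-\frac{1+r}{n}\,\dot\theta_0\Big(\sum_{i=1}^L\beta_i\varphi(s_i)+o(1)\Big).
\]
The function $\varphi$ is holomorphic on $\mathcal B$. By \eqref{eq_wedge}, $|\varphi(s)|\leq C|s|^{-2}$ and $\varphi(s_0)\asymp s_0^{-2}$. The residue theorem and \eqref{eq_kernel} give
\[
\Big|\varphi(s_0)-\sum_i\beta_i\varphi(s_i)\Big|\leq C2^{-C_1/4}s_0^{-2}.
\]
The constants in these bounds do not depend on $C_1$. We fix $C_1$ so that the right-hand side is at most $\varphi(s_0)/2$. Then
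\[
\dot\mu\asymp\frac{1+r}{n}s_0^{-4/3}\asymp\Delta_*^{2/3}.
\]
Thus $q=1$ at $u=\epsilon$. At $u=-\epsilon$ we have $q=2$, and by Lemma \ref{lem_cubic} the gap has width $\asymp\epsilon^{3/2}\Delta_*$.

\subsection{The information along the path}

In view of \eqref{eq_score}, \eqref{eq_flow} and $|\dot\theta_0|\asymp s_0^{2/3}$, Proposition \ref{prop_pairs} follows once we show that, for each $u$,
\begin{equation}\label{eq_goal}
\Big\|\frac r{\lambda-\theta_0}-(1+r)\sum_{i=1}^L\frac{\beta_i}{\lambda-\theta_i}\Big\|_*\leq Cs_0^{-2/3}.
\end{equation}

We use cycles whose indices lie in the two large eigenspaces. Let $k=\lceil(\log n)^4\rceil$. Let $\mathcal E$ be the space of functions $c_1/(\lambda-t_1)+c_2/(\lambda-t_2)$, with the Hilbert norm $|\cdot|$ whose square is $|c_1|^2/b_1+|c_2|^2/b_2$. A tensor $\mathbf c\in\mathcal E^{\otimes j}$ with $j\leq k$ defines a symbol by multiplication. To represent it, we spread each coefficient $\mathbf c(e_1,\dots,e_j)$ evenly over all tuples of distinct indices with eigenvalues $t_{e_1},\dots,t_{e_j}$. Since $k^2=o(n)$, there are at least $\frac12\prod_i(nb_{e_i}/t_{e_i}^2)$ such tuples. Lemma \ref{lem_var} shows that
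\begin{equation}\label{eq_tensor}
\text{this representative has squared $L^2$ norm at most }12j|\mathbf c|^2.
\end{equation}
If we multiply the symbol by $(\lambda-\theta_i)^{-1}$, where $\theta_i$ is an eigenvalue of $\tS$, we append one fixed index to every tuple. The bound then becomes $Cjn|\mathbf c|^2$.

For $s\in\mathcal B$, write $\theta=\theta(s)$ and $\wh\alpha=\wh\alpha(\theta)$. We have $\re s\geq s_0/2$, and the gradient of $\alpha_0$ in the plane vanishes at $w_0$. So \eqref{eq_wedge} gives
\begin{equation}\label{eq_hat}
1+c|s|^{1/3}s_0\leq\wh\alpha\leq C,\qquad|\nabla\wh\alpha(\theta)|\leq C|s|^{2/3}.
\end{equation}
In particular, $\wh\alpha^{-k}$ is smaller than any power of $1/n$. Define
\[
\nu_e=\frac{b_e}{\wh\alpha\,|\theta-t_e|^2},\qquad V=\sum_{e=1}^2\frac{\nu_e}{\lambda-t_e},\qquad B=\sum_{e=1}^2\frac{\nu_e(\theta-t_e)}{\lambda-t_e}.
\]
Since $\nu_1+\nu_2=1$, we have $1-B=(\lambda-\theta)V$, and therefore
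\begin{equation}\label{eq_newton}
P_s:=\sum_{j=1}^kVB^{j-1}=\frac{1-B^k}{\lambda-\theta}.
\end{equation}
This is Newton's interpolation formula, averaged over random nodes. In $\mathcal E$ we compute
\[
|B|^2=\wh\alpha^{-1},\qquad|V|\leq C,\qquad|\langle B,V\rangle|=\tfrac12\wh\alpha^{-2}|\nabla\wh\alpha(\theta)|.
\]
We need three properties of $P_s$.

First, represent $VB^{j-1}$ by the average of the $j$ tensors obtained by placing $V$ in each position. Its squared norm is
\[
\frac1j|V|^2|B|^{2j-2}+\frac{j-1}j|\langle B,V\rangle|^2|B|^{2j-4}.
\]
Cycles of different lengths are orthogonal. So \eqref{eq_tensor}, \eqref{eq_hat} and $|s|\geq s_0/2$ give
\begin{equation}\label{eq_P1}
\|P_s\|_*^2\leq\frac C{\wh\alpha-1}+\frac{C|\nabla\wh\alpha(\theta)|^2}{(\wh\alpha-1)^2}\leq\frac{C|s|^{2/3}}{s_0^2}.
\end{equation}

Second, for $1\leq i\leq L$, and also for $i=0$ if $r\geq1$, identity \eqref{eq_newton} gives
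\begin{equation}\label{eq_P2}
\Big\|\frac1{\lambda-\theta_i}-P_{s_i}\Big\|_*\leq C\sqrt{kn}\,\wh\alpha(\theta_i)^{-k/2}\leq n^{-1}.
\end{equation}

Third, $P_s$ is almost holomorphic in $s$. It is a polynomial in $\theta$ and $\nu_1$ with values in a finite dimensional space of symbols, and $\theta(s)$ is holomorphic. From $1-B=(\lambda-\theta)V$ and \eqref{eq_newton},
\[
\frac{\partial P_s}{\partial\bar s}=kB^{k-1}\Big(\frac1{\lambda-t_1}-\frac1{\lambda-t_2}\Big)\frac{\partial\nu_1}{\partial\bar s}.
\]
As $|\partial\nu_1/\partial\bar s|\leq C|s|^{-1/3}$, the bound \eqref{eq_tensor} shows that $\|\partial P_s/\partial\bar s\|_*\leq n^{-1}$ on $\mathcal B$.

Now the Cauchy--Pompeiu formula gives
\[
P_{s_0}-\sum_i\beta_iP_{s_i}=\frac1{2\pi\ri}\oint_{\partial\mathcal B}R(s)P_s\,ds-\frac1\pi\iint_{\mathcal B}R(s)\frac{\partial P_s}{\partial\bar s}\,dA(s).
\]
Partial fractions show that $\iint_{\mathcal B}|R|\,dA\leq C(1+\sum_i|\beta_i|)$, so the last term has seminorm $O(n^{-1/2})$. By \eqref{eq_kernel} and \eqref{eq_P1},
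\[
\Big\|P_{s_0}-\sum_i\beta_iP_{s_i}\Big\|_*\leq\frac C{2+r}\oint_{\partial\mathcal B}|s|^{-5/3}|ds|+O(n^{-1/2})\leq\frac{Cs_0^{-2/3}}{2+r}.
\]
By \eqref{eq_P2} and \eqref{eq_beta}, the symbol in \eqref{eq_goal} differs from
\[
(1+r)\Big(P_{s_0}-\sum_i\beta_iP_{s_i}\Big)-P_{s_0}
\]
by $o(1)$ in seminorm. Finally, $\|P_{s_0}\|_*\leq Cs_0^{-2/3}$ by \eqref{eq_P1}. This proves \eqref{eq_goal}, and with it Proposition \ref{prop_pairs} and Theorem \ref{thm_lower}. \qed

\section{Proof of Theorem \ref{thm_upper}}\label{sec_upper}

\subsection{A lemma on holomorphic functions}

The next lemma is responsible for the factor $\log(2+r)$ in \eqref{eq_rate}. Its proof is an iteration of the kind used by Domar \cite{Domar} for Levinson's log-log theorem. Let $\mathsf R_a=\{x+\ri y:|x|\leq a,\ |y|\leq5\}$.

\begin{lem}\label{lem_domar}
There are absolute constants $\epsilon_0,H_0>0$ with the following property. Let $F$ be holomorphic on $\mathsf R_2$ and real on the real line, and let $\wt F$ be holomorphic on $\mathsf R_2\cap\C^+$. Suppose that, for some $T>0$,
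\[
|F|\leq e^{\epsilon_0T}\ \text{ on }\mathsf R_2,\qquad|F-\wt F|\leq1/y\ \text{ for }y>0,\qquad|\wt F|\leq e^{-T}\ \text{ for }y=5.
\]
Then $|F|\leq e^{H_0}$ on $\mathsf R_1$.
\end{lem}

\begin{proof}
Suppose that $|F|\leq e^H$ on $\mathsf R_a$, where $1\leq a\leq2$ and $H_0\leq H\leq\epsilon_0T$. Put $d=A(H/T)^{1/2}+1/H$, with $A$ a large absolute constant. We claim that $|F|\leq e^{H/2}$ on $\mathsf R_{a-2d}$.

Let $y_0=e^{-H}\leq d/20$. On $\mathsf R_a\cap\{y\geq y_0\}$ we have $|\wt F|\leq e^{2H}$. The maximum principle on this rectangle gives
\[
\log|\wt F|\leq2H-T\cos\Big(\frac{\pi x}{2a}\Big)\frac{\sinh(\pi(y-y_0)/2a)}{\sinh(\pi(5-y_0)/2a)}\leq2H-cT(a-|x|)(y-y_0).
\]
For $A$ large, the right-hand side is negative when $|x|\leq a-d$ and $y\geq d/10$. Hence, by symmetry, $|F|\leq1+10H\leq e^{H/2}$ on $\mathsf R_{a-d}\cap\{|y|\geq d/10\}$. Now take a point of $\mathsf R_{a-2d}$ with $|y|<d/10$. At most one fifth of the circle of radius $d$ around it lies in the strip $|y|<d/10$. By subharmonicity, $\log|F|\leq H/5+\log(1+10H)\leq H/2$ at this point, provided that $H_0$ is large. This proves the claim.

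Start from $a=2$ and $H=\epsilon_0T$, and apply the claim until $H<H_0$. The total decrease of $a$ is at most $8A\sqrt{\epsilon_0}+4/H_0$, which is at most $1$ for suitable $\epsilon_0$ and $H_0$.
\end{proof}

\subsection{Stability near a gap}

Set $\kappa=\eta^{1/3}$. Choose $C_0$ so that $|\psi(w)|\leq C_0-1$ whenever $|w|\leq2/\tau$ and $w$ is at distance at least $\tau/2$ from the spectrum. The constants in the next proof do not depend on $c_0$, which is fixed at its end.

\begin{prop}\label{prop_stab}
Let $(\Sigma_1,\tS_1)$ and $(\Sigma_2,\tS_2)$ belong to $\mathcal P(l,r,\Delta)$. Let $w_*$ minimize $\alpha_1$ between two consecutive eigenvalues, with $\delta=1-\alpha_1(w_*)>0$, and let $x_*=\psi_1(w_*)$. Suppose that $\|\wt m_1-\wt m_2\|_{x_*}\leq M$, where $1\leq M\leq(\log n)^8$. Then $\Sigma_2$ has no eigenvalue within $\tau/2$ of $w_*$, and
\begin{equation}\label{eq_stab}
|\psi_2(w)-\psi_1(w)|\leq C\Big(1+\frac\delta{\kappa^2}\Big)^4\frac{M(1+r)}{n\kappa},\qquad|w-w_*|\leq c\kappa.
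\end{equation}
\end{prop}

\begin{proof}
By (i), Lemma \ref{lem_cubic} applies to $\Sigma_1$ at $w_*$. Put
\[
g=(\psi_2-\psi_1)\circ\Phi,\qquad\wt g=(\wt\psi_2-\wt\psi_1)\circ\Phi,\qquad\Lambda=1+\frac\delta{\kappa^2},\qquad\epsilon=\frac{\Lambda^4M}{n\kappa}.
\]
The quantities $\Lambda$, $M$ and $1/\kappa$ are bounded by powers of $\log n$, while $(1+r)/n\leq2n^{-\tau}$.

\emph{Step 1: the observed region.} Let
\[
\mathcal O=\{\xi\in\C^+:|\xi|\leq\xi_0,\ \im\xi^3\leq-\kappa^3\}.
\]
Fix $\xi\in\mathcal O$ and $w=\Phi(\xi)$. Then $\im\xi\geq\kappa$, and $\im\psi_1(w)\geq\eta$ by \eqref{eq_cubic}. On the disc $|v-w|\leq c\eta$, the function $\wt\psi_1-\psi_1$ and its derivative are $O(n^{-\tau/2})$, by \eqref{eq_rank} and Cauchy's estimate. Taylor expansion of $\psi_1$ at $w_*$ shows that, on this disc,
\[
z:=\wt\psi_1(v)\in\mathbf S,\qquad|z-x_*|\leq C\Lambda|\xi|^3,\qquad|\wt\psi_1'(v)|\leq C\Lambda|\xi|^2.
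\]
By Lemma \ref{lem_mp}, $\wt m_1(z)=-1/v$. The hypothesis therefore gives
\[
|\wt w_2(\wt\psi_1(v))-v|\leq\frac{C\Lambda^3M}{n\eta}\Big|\frac\xi\kappa\Big|^9=o(\eta).
\]
By Rouch\'e's theorem, some $v$ in the disc satisfies $\wt w_2(\wt\psi_1(v))=w$, so that $\wt\psi_2(w)=\wt\psi_1(v)$. The last display bounds $|v-w|$. Using the bound on $\wt\psi_1'$, and then \eqref{eq_rank}, we obtain
\begin{equation}\label{eq_obs}
|\wt g(\xi)|\leq C\epsilon|\xi/\kappa|^{11},\qquad|g(\xi)|\leq C(1+r)\epsilon|\xi/\kappa|^{11},\qquad\xi\in\mathcal O.
\end{equation}
In particular $\im\psi_2(\Phi(\ri\kappa))>0$, so $\alpha_2(\Phi(\ri\kappa))<1$. By (i), the spectrum of $\Sigma_2$ is at distance at least $7\tau/8$ from $w_*$. So $g$ is holomorphic and bounded by $C$ on $|\xi|\leq\xi_0$, and it is real on the real line.

\emph{Step 2: an a priori bound.} We claim that
\begin{equation}\label{eq_apriori}
|g(\xi)|\leq C(1+r)\epsilon\kappa^{-11}e^{CK},\qquad|\xi|\leq\xi_0.
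\end{equation}
If $K=\log n$, this follows from $|g|\leq C$ and $\epsilon\geq1/n$. If $K=l$, write $\psi_2-\psi_1=A_1/A_2$, where $A_2$ is the monic polynomial with a simple zero at each eigenvalue of $\Sigma_1$ or $\Sigma_2$. Both polynomials have degree at most $2l$, and $e^{-Cl}\leq|A_2|\leq e^{Cl}$ within $\tau/8$ of $w_*$. For small $c_0$, the set $\Phi(\mathcal O)$ contains a disc of fixed radius, on which \eqref{eq_obs} bounds $A_1$. When a disc is dilated by a factor $a>1$, the maximum modulus of a polynomial of degree $2l$ grows by at most $a^{2l}$. This proves \eqref{eq_apriori}.

\emph{Step 3: continuation into the wedges.} Put $\zeta=\xi^2+\kappa^2$. Suppose that $\zeta=\kappa^2se^{\ri\phi}$ with $s\geq0$ and $2\pi/3\leq|\phi|\leq\pi$, and write $\xi=\kappa(x+\ri y)$. Then $y^2-x^2\geq1+s/2$ and $x^2+y^2\leq1+s$. Hence $|y|\geq1$ and $y^2-3x^2\geq1$. So if also $|\xi|\leq\xi_0$, then $\xi$ or $\bar\xi$ lies in $\mathcal O$, and \eqref{eq_obs} bounds $g(\xi)$.

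Let $\mathcal U$ be the set of $\xi$ for which $\zeta$ lies in the sector $\{0<|\zeta|<\xi_0^2/2,\ |\arg\zeta|<2\pi/3\}$. For small $c_0$ it is contained in $\{|\xi|<\xi_0\}$. On its closure,
\[
|1+\zeta/\kappa^2|\geq\tfrac12(1+|\zeta|/\kappa^2)\geq\tfrac12\max\{1,|\xi/\kappa|^2\}.
\]
Consider the holomorphic function $g(\xi)(1+\zeta/\kappa^2)^{-6}$. By \eqref{eq_obs}, it is bounded by $C(1+r)\epsilon$ on the part of $\partial\mathcal U$ that maps to the two sides of the sector. By \eqref{eq_apriori}, it is bounded by $C(1+r)\epsilon e^{CK}$ on the part that maps to the arc. The sector has angle $4\pi/3$, so the harmonic measure of its arc, seen from $\zeta$, is at most $C|\zeta|^{3/4}$. This harmonic measure is also a harmonic function of $\xi\in\mathcal U$. The maximum principle in $\mathcal U$, together with \eqref{eq_obs} outside $\mathcal U$, gives
\begin{equation}\label{eq_pl}
|g(\xi)|\leq C(1+r)\epsilon\exp(CK\kappa^{3/2})\leq C(1+r)\epsilon\,(2+r)^{C\sqrt{c_0}},\qquad|\xi|\leq6\kappa.
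\end{equation}
Here we used $\kappa^{3/2}=\sqrt{c_0}/J$ and $K/J\leq\log(2+r)$.

\emph{Step 4: removal of the last factor.} Fix $c_0$ so small that the exponent $C\sqrt{c_0}$ in \eqref{eq_pl} is at most $\epsilon_0$. For a large constant $C_2$, set
\[
F(v)=\frac{g(\kappa v)}{C_2(1+r)\epsilon},\qquad\wt F(v)=\frac{\wt g(\kappa v)}{C_2(1+r)\epsilon},\qquad T=\log(2+r).
\]
The three hypotheses of Lemma \ref{lem_domar} follow from \eqref{eq_pl}, \eqref{eq_rank} and \eqref{eq_obs} respectively. For the last one, note that the top side of $\kappa\mathsf R_2$ lies in $\mathcal O$. The lemma gives $|g|\leq C(1+r)\epsilon$ on $|\xi|\leq\kappa$, which implies \eqref{eq_stab}.
\end{proof}

\subsection{Completion of the proof}

Let $(\Sigma,\tS)$ be the true pair, and let $\mathbf S'$ be the $\eta/4$-neighborhood of $\mathbf S$. The mean value inequality on discs of radius $\eta/4$ gives, for each $x\in\mathbb R$,
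\[
\|m_n-\wt m\|_x\leq Cn\eta^2\iint_{\mathbf S'}\frac{|m_n(z)-\wt m(z)|}{|z-x|^3}\,dA(z).
\]
We have $\iint_{\mathbf S'}|z-x|^{-3}dA\leq C/\eta$. So Proposition \ref{prop_law}, applied to $\tS$, and Minkowski's inequality give $\E\|m_n-\wt m\|_x^2\leq C$. Since $\mathcal X(\Sigma)$ has bounded size, $\E\mathcal L(\Sigma,\tS)^2\leq C$.

Let $M=\min\{c_1h^{2/3},\log n\}$ for a small constant $c_1$. We may assume that $M\geq1$, since otherwise the theorem is trivial. With probability at least $1-CM^{-2}$, the true pair has loss less than $M$. On this event, some pair in the class with $\wh q$ components also has loss less than $M$. It therefore suffices to show that any two pairs with loss less than $M$ satisfy $q(\Sigma_1)\leq q(\Sigma_2)$.

Consider a gap of $\rho_1$, and let $w_*$, $\delta$ and $x_*$ be as in Proposition \ref{prop_stab}. By (i), $x_*\in\mathcal X(\Sigma_1)$. Since $0$ belongs to both sets $\mathcal X(\Sigma_i)$,
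\[
\|\wt m_1-\wt m_2\|_{x_*}\leq C\eta^{-3}\|\wt m_1-\wt m_2\|_0\leq(\log n)^8.
\]
Proposition \ref{prop_stab}, Cauchy's estimate and \eqref{eq_im} give
\begin{equation}\label{eq_crude}
|\psi_2-\psi_1|+|\alpha_2-\alpha_1|\leq n^{-\tau/2}\quad\text{on }[w_*-c\kappa,w_*+c\kappa].
\end{equation}
As $\alpha_1''\geq c$, the function $\alpha_2$ has a local minimum at a point $w'=w_*+O(n^{-\tau/4})$. This point is the minimizer of $\alpha_2$ between two consecutive eigenvalues of $\Sigma_2$, which are at least $\tau$ apart. Hence $x'=\psi_2(w')$ belongs to $\mathcal X(\Sigma_2)$, and $x'-x_*=o(\eta)$.

We claim that $\alpha_2(w_*)<1$. If $\delta>\kappa^2$, this follows from \eqref{eq_crude}. Suppose that $\delta\leq\kappa^2$. Since $x'-x_*=o(\eta)$,
\[
\|\wt m_1-\wt m_2\|_{x_*}\leq\|m_n-\wt m_1\|_{x_*}+2\|m_n-\wt m_2\|_{x'}\leq3M.
\]
A second application of Proposition \ref{prop_stab} and Cauchy's estimate gives
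\[
|\alpha_2(w_*)-\alpha_1(w_*)|\leq\frac{CM(1+r)}{n\kappa^2}\leq Cc_1(h\Delta_*)^{2/3}.
\]
On the other hand, $\delta\geq c(h\Delta_*)^{2/3}$ by (iv) and Lemma \ref{lem_cubic}. For small $c_1$ this proves the claim.

Thus $\alpha_2(w')<1$, and $w'$ corresponds to a gap of $\rho_2$. The points $w_*$ of different gaps of $\rho_1$ are at least $2\tau$ apart. They therefore give different minimizers $w'$, and hence different gaps of $\rho_2$. So $q(\Sigma_1)\leq q(\Sigma_2)$, which proves Theorem \ref{thm_upper}. \qed

\end{document}
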